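\documentclass[12pt,oneside]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{defi}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\est}{\widehat{\theta}_n^w}
\newcommand{\ve}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1\Vert}

\begin{document}

\title[Weighted M-estimators for clustered data]{Weighted M-estimators for clustered data: necessary and sufficient conditions for asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
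We determine when a weighted M-estimator is asymptotically normal, for arbitrary cluster sizes, weights and intra-cluster dependence. The score may be discontinuous and the rate of convergence may vary with the direction. Under a Lindeberg condition we obtain a Gaussian representation in which the covariance is evaluated at the estimator. It leads to conditions for asymptotic normality which are sufficient and, for bounded scores, necessary. With $N$ observations in clusters of size $m$, normality holds under every nondegenerate dependence if and only if $m=o(N^{1/2})$ for the Huber estimator, $m=o((N/\log N)^{1/2})$ for the planar spatial median, and $m=o(N^{1/3})$ for the coordinatewise median and regression quantiles. Studentization restores normality beyond the last threshold.
\end{abstract}

\keywords{M-estimation, Clustered data, Asymptotic normality, Cluster size, Spatial median}
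\subjclass[2020]{62F12, 62F35, 60F05}
\maketitle

\section{Introduction}

For independent observations, the asymptotic normality of M-estimators does not require a smooth score: \citet{Hu67} only needs a control of its mean oscillation. A lack of smoothness appears in the second order term, which for a sample quantile has order $n^{-3/4}$ and a mixed normal limit \citep{Ki67}. With clustered data this term can matter at first order. The intra-cluster correlation may slow down the estimator in one direction and not in another, and the second order term created by the slow direction may then dominate the fast one.

\citet{NLO07} studied the weighted spatial median of clustered data. \citet[Theorem~3.2]{EBG14} proved the asymptotic normality of general weighted M-estimators. They assume a H\"older continuous Hessian, a bounded mean cluster size, and a covariance of order $1/N_n$, where $N_n$ is the number of observations. \citet{HL19} allow the eigenvalues of the covariance to have different orders. Their central limit theorem covers clusters of size $o(N_n^{1/2})$ under suitable moment conditions, and they apply it to smooth estimating equations; see also \citet{DMN19} for least squares. For nonsmooth scores, \citet{Ha17} treats regression quantiles with bounded cluster sizes. \citet{YTT26} treat general scores and arbitrary sizes, when all clusters have the same total weight and the cluster averages of the score have a nondegenerate covariance. In these two works all directions share the same rate.

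We give conditions for asymptotic normality which allow nonsmooth scores, arbitrary weights and several rates at once, and we prove that they cannot be weakened. We first establish a Gaussian representation which holds whatever the intra-cluster dependence, even when the estimator is not asymptotically normal (Theorem~\ref{t31}). We deduce our main result, Theorem~\ref{t32}. It gives two sufficient conditions, which are also necessary for each bounded score and each marginal distribution satisfying our regularity assumptions. We then show that the studentized estimator does not need the second condition. The last section computes the critical cluster sizes of the usual robust estimators. Throughout, the estimator is approached through the probability that the score nearly vanishes at a given point. This idea comes from the density formulas of \citet{Fi82}, \citet{Sk90} and \citet{AFR00}; \citet{Po12} uses it to avoid the Bahadur remainder of regression quantiles.

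\section{The framework}

Let $X_i=(X_{i1},\dots,X_{im_i})$, $i=1,\dots,n$, be independent clusters and let $N_n=\sum_i m_i$. Every $X_{ij}$ has the same fixed distribution $P$ on a Euclidean space, and $X$ denotes a variable with this distribution. The sizes $m_i$, the nonrandom weights $w_{ij}>0$ and the joint laws of the clusters may all change with $n$. The sequence of these joint laws is called the \emph{dependence structure}. We set
$$
p_{ij}=\frac{w_{ij}}{\sum_{k,l}w_{kl}},\qquad W_i=\sum_{j=1}^{m_i}p_{ij},\qquad
\nu_n^2=\sum_{i,j}p_{ij}^2,\qquad \sigma_n^2=\sum_{i=1}^nW_i^2 .
$$
Then $\nu_n\le\sigma_n$ and $\sigma_n^2\le\max_iW_i\le\sigma_n$. We always suppose that $\sigma_n\to0$.

The score $\psi(x,a)\in\R^d$ is a Borel function, defined at least for $a$ in a closed ball $\Theta_0$ centered at $\theta\in\R^d$. We write $\Psi(a)=\E\psi(X,a)$, $B=\Cov\psi(X,\theta)$,
$$
\xi_i(a)=\sum_{j=1}^{m_i}p_{ij}\psi(X_{ij},a),\qquad T_n^w(a)=\sum_{i=1}^n\xi_i(a),\qquad \Omega_n(a)=\Cov T_n^w(a),
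$$
and $\Omega_n=\Omega_n(\theta)$. Thus $\Omega_n=\nu_n^2B$ for independent observations, and $\Omega_n=\sigma_n^2B$ when the observations of each cluster coincide. As a discontinuous $T_n^w$ may have no zero, we adopt the following definition.

\begin{defi}\label{d21}
Let $\mathcal T_n(a)$ be the intersection over $h>0$ of the closed convex hulls of $\{T_n^w(a'):\norm{a'-a}\le h\}$. A statistic $\est$ is a weighted M-estimator at precision $s_n$ if $\dist(0,\mathcal T_n(\est))=o_p(s_n)$.
\end{defi}

This holds if $T_n^w(\est)=o_p(s_n)$. It also holds for an interior minimizer of $\sum_{i,j}w_{ij}\rho(X_{ij},a)$ when $\rho(x,\cdot)$ is convex with subgradient $\psi(x,\cdot)$, because $\mathcal T_n$ is then the subdifferential of the normalized objective \citep[Theorem~25.6]{Ro70}.

Vectors and matrices carry the Euclidean and Frobenius norms, and $\phi_R$ is the density of $N(0,R)$. The positive constants $c$ and $C$ do not depend on $n$. Measures are completed, so that the suprema below are measurable. Two inequalities will be used repeatedly. First, the independence of the clusters and Minkowski's inequality give
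\begin{equation}\label{e21}
\E\Big\Vert\sum_{i,j}p_{ij}\big(g(X_{ij})-\E g(X)\big)\Big\Vert^2\le\sigma_n^2\,\E\norm{g(X)}^2 .
\end{equation}
Second, for square integrable $\R^d$-valued functions $g_1,g_2$ on any measure space,
\begin{equation}\label{e22}
\Big\Vert\Big(\int g_1g_1^T\Big)^{1/2}-\Big(\int g_2g_2^T\Big)^{1/2}\Big\Vert^2\le2\int\norm{g_1-g_2}^2 .
\end{equation}
This is the Hilbert--Schmidt inequality $\norm{\,|L_1|-|L_2|\,}\le\sqrt2\norm{L_1-L_2}$ of \citet{AY81}, applied to the operators $L_k:v\mapsto v^Tg_k$.

\section{Asymptotic results}

Let $s_n\to0$ be a positive sequence. It stands for the smallest scale at which the estimator is examined; in the classical setting $s_n=N_n^{-1/2}$.

\begin{ass}[A\ref{a31}]\label{a31} We suppose that:
\begin{enumerate}[(a)]
\item $\Psi(\theta)=0$, $\Psi$ is continuously differentiable near $\theta$, and its Jacobian $V=\dot\Psi(\theta)$ is invertible;
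\item $F(x)=\sup_{a\in\Theta_0}\norm{\psi(x,a)}$ satisfies $\E F(X)^2<\infty$, and there is $K$ such that, for all $a\in\Theta_0$ and $h>0$,
$$\E\sup_{a'\in\Theta_0,\ \norm{a'-a}\le h}\norm{\psi(X,a')-\psi(X,a)}\le Kh;$$
\item $\est$ is a weighted M-estimator at precision $s_n$, and $\est\xrightarrow{p}\theta$.
\end{enumerate}
\end{ass}

The oscillation bound in (b) is one of the conditions of \citet{Hu67}. It requires neither continuity nor monotonicity of the score. For a minimizer of a convex objective, (c) follows from (a) and (b) under every dependence structure. Indeed, the objective centered at $\theta$ converges pointwise on $\Theta_0$ by \eqref{e21}, its limit has a strict minimum at $\theta$, and convexity gives the consistency \citep{HP93}.

Our first condition on the weights is of Lindeberg type:
\begin{equation}\tag{L}\label{L}
\frac1{s_n^2}\sum_{i=1}^nW_i^2\,\E\big[F(X)^2\ind\{W_iF(X)>\ve s_n\}\big]\longrightarrow0\quad\text{for all }\ve>0 .
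\end{equation}
It implies $\max_iW_i=o(s_n)$, hence $\sigma_n^2=o(s_n)$. When $F$ is bounded it is equivalent to $\max_iW_i=o(s_n)$.

\begin{theo}\label{t31}
Suppose that A\ref{a31} and \eqref{L} hold. Then, whatever the dependence structure, there are vectors $Z_n\sim N(0,I)$, on an extension of the probability space, such that
\begin{equation}\label{e31}
\Psi(\est)=\Omega_n(\est)^{1/2}Z_n+o_p(s_n).
\end{equation}
\end{theo}

\begin{proof}
By a diagonal argument there is $\tau=\tau_n=o(s_n)$ such that $\tau\ge\max_iW_i$, $\dist(0,\mathcal T_n(\est))=o_p(\tau)$ and
\begin{equation}\label{e32}
\sum_iW_i^2\,\E\big[F(X)^2\ind\{W_iF(X)>\tau\}\big]=o(\tau^2).
\end{equation}
(Each of these three properties is kept when $\tau$ increases.) Put $r=(\tau s_n)^{1/2}$, so that $\tau=o(r)$ and $r=o(s_n)$. Separating the cases $W_iF\le\tau$ and $W_iF>\tau$, we get for large $n$
\begin{equation}\label{e33}
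\sigma_n^2\,\E\norm{\psi(X,a)-\psi(X,a')}^2\le2K\tau\norm{a-a'}+\tau^2 .
\end{equation}
Hence, by \eqref{e21} and \eqref{e22},
\begin{equation}\label{e34}
\norm{\Omega_n(a)^{1/2}-\Omega_n(a')^{1/2}}\le C(\tau\norm{a-a'})^{1/2}+C\tau .
\end{equation}
Let $Z'\sim N(0,I)$ be independent of the data. Adding $rZ'$ to $T_n^w$ shows that \eqref{e34} also holds for $\Omega_n(\cdot)+r^2I$.

The local inverse of $\Psi$ is defined and Lipschitz on a closed ball $\mathcal B$ centered at $0$, with values in the interior of $\Theta_0$. We compose it with the projection on $\mathcal B$ and obtain a Lipschitz map $y\mapsto a(y)$ on $\R^d$. Set
$$
Y_n=\Psi(\est),\qquad R(y)=\Omega_n(a(y))+r^2I,
$$
with $Y_n=0$ if $\est\notin\Theta_0$. Then $\est=a(Y_n)$ with probability tending to one. The main step is the following lower bound, which is proved in the Appendix.

\begin{lem}\label{l31}
There are numbers $\delta_n\to0$ and functions $e_n\ge0$ with $\int e_n\to0$ such that the density $f_n$ of $Y_n+rZ'$ satisfies
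$$
f_n(y)\ge\phi_{R(y)}(y)-\delta_n\det R(y)^{-1/2}-e_n(y),\qquad y\in\R^d .
$$
\end{lem}

We show that this bound accounts for all the mass. Let $A$ be the convolution of $R^{1/2}$ with $r^{-d}k(\cdot/r)$, where $k$ is a fixed smooth density on the unit ball. Then $A\ge rI$, and \eqref{e34} gives, uniformly in $y$,
$$
\norm{A(y)-R(y)^{1/2}}\le C(\tau r)^{1/2}=o(r),\qquad \norm{\dot A(y)}\le C(\tau/r)^{1/2}=o(1).
$$
Put $z(y)=A(y)^{-1}y$ and $H_M=\{y:\norm{z(y)}<M\}$, with $M$ fixed. For large $n$ and $\norm z<M$, the map $y\mapsto A(y)z$ is a contraction of $\R^d$, so it has exactly one fixed point. Therefore $z(\cdot)$ is a bijection from $H_M$ onto the open ball of radius $M$. Its differential is $u\mapsto A(y)^{-1}\big(u-(\dot A(y)u)z(y)\big)$. Uniformly on $H_M$, we thus have
$$
|\det\dot z(y)|=(1+o(1))\det R(y)^{-1/2},\qquad R(y)^{-1/2}y=z(y)+o(1).
$$
A change of variables gives, uniformly over the Borel subsets $J$ of that ball,
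\begin{equation}\label{e35}
\int_{z^{-1}(J)}\big(\phi_{R(y)}(y)-\delta_n\det R(y)^{-1/2}\big)\,dy=\p(Z'\in J)+o(1).
\end{equation}
Since $M$ is arbitrary, Lemma~\ref{l31} shows that $z(Y_n+rZ')$ tends to $N(0,I)$ in total variation. We may therefore construct $Z_n\sim N(0,I)$ such that $Y_n+rZ'=A(Y_n+rZ')Z_n$ with probability tending to one. Finally $\norm{A(Y_n+rZ')-\Omega_n(\est)^{1/2}}=O_p(r)$ by \eqref{e34}, and $r=o(s_n)$.
\end{proof}

\begin{rmk}\label{r31}
If $\norm{\Omega_n}=O(s_n^2)$, then \eqref{e31} and \eqref{e34} give first $\est-\theta=O_p(s_n)$, and next $V(\est-\theta)=\Omega_n^{1/2}Z_n+o_p(s_n)$. With $s_n=N_n^{-1/2}$, this yields the conclusion of Theorem~3.2 of \citet{EBG14}. Their assumptions imply A\ref{a31} and \eqref{L}, provided that the moment of order $2+\eta$ which they require of $\psi(X,\theta)$ is also finite for $F(X)$. This proviso is automatic for all the estimators they consider, since these satisfy $F\le C(1+\norm{\psi(\cdot,\theta)})$.
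\end{rmk}

We now allow several rates. Let $s_n\le S_n\to0$. A dependence structure is called \emph{admissible} if there are $c,C>0$ such that, for large $n$,
$$
cs_n^2I\le\Omega_n\le CS_n^2I .
$$
The upper bound is no restriction when $S_n=\sigma_n$. We ask whether
\begin{equation}\label{e36}
\Omega_n^{-1/2}V(\est-\theta)\xrightarrow[n\to\infty]{d}N(0,I).
\end{equation}
For $t\ne0$ with $\theta+t\in\Theta_0$, let $\pi_t$ be the orthogonal projection on $(Vt)^\perp$, let $D_t(x)=\psi(x,\theta+t)-\psi(x,\theta)$, and define
$$
\Delta_n(t)=\norm{\pi_t\Psi(\theta+t)}+\sigma_n\big(\E\norm{\pi_tD_t(X)}^2\big)^{1/2}.
$$
We put $\Delta_n(t)=0$ for other values of $t$. This modulus bounds the bias and the noise that an error $t$ creates in the remaining directions. With $\eta$ a real standard normal variable, our second condition is
\begin{equation}\tag{R}\label{R}
\sup_{\norm t\le S_n}\p\big(\Delta_n(\eta t)>\ve s_n\big)\longrightarrow0\quad\text{for all }\ve>0 .
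\end{equation}
Once $s_n$ and $S_n$ are given, \eqref{L} and \eqref{R} involve only $\psi$, $P$ and the weights.

\begin{theo}\label{t32}
Suppose that A\ref{a31} holds under every admissible dependence structure.
\begin{enumerate}[1)]
\item If \eqref{L} and \eqref{R} hold, then \eqref{e36} holds for every admissible structure.
\item Suppose that $F$ is bounded, $B$ is invertible and $\nu_n\le s_n\le S_n\le\sigma_n$. If \eqref{e36} holds for every admissible structure with exchangeable clusters, then \eqref{L} and \eqref{R} hold.
\end{enumerate}
\end{theo}

\begin{proof}
1) We keep the notation of the previous proof. Let $G$ be independent of the data, with $VG\sim N(0,\Omega_n)$, and put $\chi=\norm{\Omega_n^{-1/2}VG}$. The vector $G/\chi$ is independent of $\chi$ and bounded by $C_1S_n$ for some constant $C_1$. The law of $C_1\chi$ is fixed and absolutely continuous with respect to that of $\eta$. So \eqref{R} gives $\Delta_n(G)=o_p(s_n)$. Decomposing a vector $x$ along $VG$ and its orthogonal complement, we find
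$$
\norm{\Omega_n^{-1/2}x}\le C\,\frac{\norm{\pi_Gx}}{s_n}+C(1+\chi)\frac{\norm x}{\norm G+s_n}.
$$
We apply this first to $x=\Psi(\theta+G)-VG=o_p(\norm G)$. We apply it next to $x=T_n^w(\theta+G)-T_n^w(\theta)-\Psi(\theta+G)$. By \eqref{e21} and \eqref{e33}, the $L^2$ norm of $\Omega_n^{-1/2}x$ given $G$ is then at most
$$
C\,\frac{\Delta_n(G)}{s_n}+C(1+\chi)\frac{(\tau\norm G)^{1/2}+\tau}{\norm G+s_n}=o_p(1).
$$
Consequently,
\begin{equation}\label{e37}
\Omega_n^{-1/2}\big(\Psi(\theta+G)-VG\big)\xrightarrow{p}0,\qquad
\Omega_n^{-1/2}\Omega_n(\theta+G)\Omega_n^{-1/2}\xrightarrow{p}I .
\end{equation}

Let $g_n$ be the density of $\Psi(\theta+G)$ restricted to the event $\theta+G\in a(\mathcal B)$, so that $\int g_n\to1$. At the random point $y=\Psi(\theta+G)$ we have $g_n(y)=(1+o_p(1))\phi_{\Omega_n}(VG)$. By \eqref{e37} and $r=o(s_n)$, the ratio
$$
\big(\phi_{R(y)}(y)-\delta_n\det R(y)^{-1/2}\big)_+\big/g_n(y)
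$$
tends to one in probability at this point. Lemma~\ref{l31} and bounded convergence give $\int(g_n-f_n)_+\to0$. Hence the total variation distance between $a(Y_n+rZ')$ and $\theta+G$ tends to zero. As $a(Y_n+rZ')=\est+o_p(s_n)$, \eqref{e36} follows.

\smallskip
2) Let each cluster consist of identical observations with probability $q$, and of independent ones otherwise. Then $\Omega_n=(\nu_n^2+q(\sigma_n^2-\nu_n^2))B$, which equals $s_n^2B$ for a suitable $q$. A counterexample defined along a subsequence can thus be completed into an admissible exchangeable structure, and we pass to subsequences freely. The next lemma, proved in the Appendix, gives \eqref{L}.

\begin{lem}\label{l32}
Under the hypotheses of part 2), $\max_iW_i=o(s_n)$.
\end{lem}

Suppose that \eqref{R} fails. Along a subsequence there are $t=t_n$ with $\norm t\le S_n$ and $\p(\Delta_n(\eta t)>\ve s_n)\ge\ve$. Since $F$ is bounded, $\Delta_n(x)\le o(\norm x)+C\sigma_n\norm x^{1/2}$ as $x\to0$. As $\sigma_n^2=o(s_n)$, this forces $\norm t/s_n\to\infty$. In particular $\bar\sigma^2:=\sigma_n^2-\nu_n^2\sim\sigma_n^2$.

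Put $\ell=\norm{Vt}$ and $e=Vt/\ell$. By considering an orthonormal basis of $e^\perp$ and decreasing $\ve$, we find a unit vector $v=v_n\perp e$ and a fixed $M$ such that
$$
J_n=\Big\{|u|\le M:\ |v^T\Psi(\theta+ut)|+\sigma_n\big(\E(v^TD_{ut}(X))^2\big)^{1/2}>\ve s_n\Big\}
$$
has Lebesgue measure at least $\ve$.

\emph{Construction of the clusters.} Write $\psi_0=\psi(\cdot,\theta)$. Let $\epsilon_0,\dots,\epsilon_d$ be independent symmetric signs, independent of $X$, and let $\alpha>0$ be a small constant. Define
\begin{align*}
\beta&=\bar\sigma^{-1}\big(\alpha\ell\epsilon_0e+s_n(\epsilon_1,\dots,\epsilon_d)^T\big),\\
\mu(dx)&=\alpha\,\delta_X(dx)+\big\{1-\alpha+(\beta-\alpha\psi_0(X))^TB^{-1}\psi_0(x)\big\}P(dx),
\end{align*}
where $\delta_X$ is the Dirac mass at $X$. We have $\norm\beta\le C\alpha+o(1)$, and $\psi_0$ is bounded and centered. So, for small $\alpha$ and large $n$, $\mu$ is a random probability measure with mean $P$. Each cluster draws its own copy of $\mu$ and then samples its observations independently from it. The clusters are exchangeable, and
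$$
\Omega_n(a)=\nu_n^2\Cov\psi(X,a)+\bar\sigma^2\Cov\int\psi(\cdot,a)\,d\mu .
$$
Since $\E\psi(X,a)\psi_0(X)^T=B+O(\norm{a-\theta})$ by A\ref{a31}(b),
$$
\int\psi(\cdot,a)\,d\mu-\Psi(a)=\beta+\alpha D_{a-\theta}(X)+O(\norm{a-\theta}),
$$
with a nonrandom constant in the remainder. In particular
$$\Omega_n=\nu_n^2B+s_n^2I+\alpha^2\ell^2ee^T,$$
so the structure is admissible, and $\kappa^2:=v^T\Omega_nv$ lies between $s_n^2$ and $Cs_n^2$. Moreover $\sigma_n\ell=O(\sigma_n^2)=o(s_n)$. Hence, uniformly for $\norm{a-\theta}=O(\ell)$,
\begin{equation}\label{e38}
(v^T\Omega_n(a)v)^{1/2}=\big(\kappa^2+\alpha^2\bar\sigma^2\,\E(v^TD_{a-\theta}(X))^2\big)^{1/2}+o(s_n).
\end{equation}
The boundedness of $F$ and A\ref{a31}(b) also give $\norm{\Omega_n(a)-\Omega_n}\le C\sigma_n^2\norm{a-\theta}$. Write $Q(a)=\Omega_n(a)^{1/2}$. As $(Q+\alpha\ell I)(Q-\alpha\ell I)=Q^2-\alpha^2\ell^2I$, we obtain in the same range
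\begin{equation}\label{e39}
\norm{Q(a)e-\alpha\ell e}\le C(s_n^2+\sigma_n^2\ell)/\ell=o(s_n).
\end{equation}

\emph{Contradiction.} By \eqref{e36}, $\est=\theta+\widehat ut+x$ with $Vx\perp e$, $\widehat u=O_p(1)$ and $x=O_p(s_n)$. By A\ref{a31}(a), $\Psi(\est)=\Psi(\theta+\widehat ut)+Vx+o_p(s_n)$. The component of \eqref{e31} along $e$, together with \eqref{e39}, gives
$$
\gamma_n(\widehat u)=\alpha e^TZ_n+o_p(s_n/\ell),\qquad\text{where }\gamma_n(u)=e^T\Psi(\theta+ut)/\ell .
$$
Here $\gamma_n(0)=0$ and $\gamma_n'\to1$ uniformly on $|u|\le\ell^{-1/2}$. Let $u^*$ be the solution of $\gamma_n(u^*)=\alpha e^TZ_n$ in this interval, with $u^*=0$ if there is none, and let $a^*=\theta+u^*t$. Then $u^*$ is a function of $e^TZ_n$, $\liminf\p(u^*\in J_n)>0$, and $\est-a^*=O_p(s_n)$. The component of \eqref{e31} along $v$, together with \eqref{e34} and \eqref{e39}, now gives
$$
v^TV(\est-\theta)=\Lambda_n+o_p(s_n),\qquad
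\Lambda_n=-v^T\Psi(a^*)+v^TQ(a^*)(I-ee^T)Z_n .
$$
Given $e^TZ_n$, the variable $\Lambda_n$ is normal with mean $-v^T\Psi(a^*)$. By \eqref{e39}, its standard deviation is the right side of \eqref{e38} at $a^*$, up to $o_p(s_n)$. The conditional probability of $\{|\Lambda_n|\le\kappa\}$ is therefore at most
$$\p(|\eta|\le1)-c\,\ind\{u^*\in J_n\}+o_p(1).$$
Thus $\limsup\p(|\Lambda_n|\le\kappa)<\p(|\eta|\le1)$. But \eqref{e36} implies that $\Lambda_n/\kappa$ tends in law to $N(0,1)$.
\end{proof}

Under \eqref{L}, the condition \eqref{R} is automatic in two cases: when $d=1$, since $\pi_t=0$, and when $S_n=O(s_n)$, by \eqref{e33}. This explains why it has no counterpart in results with a single rate. Some restriction on the score is needed in part 2), because the weighted mean of independent Gaussian observations is normal for all weights.

\section{Estimation of the asymptotic variance}

The usual estimator of $\Omega_n$ is
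$$
\widehat\Omega_n=\sum_{i=1}^n\xi_i(\est)\,\xi_i(\est)^T .
$$
Up to normalization, it is the matrix $\widehat B_n^w(\est)+\widehat C_n^w(\est)$ of \citet{EBG14}. The following proposition, proved in the Appendix, shows that it estimates the random matrix which occurs in \eqref{e31}, whether or not this matrix is close to $\Omega_n$.

\begin{prop}\label{p41}
Under A\ref{a31} and \eqref{L}, $\norm{\widehat\Omega_n^{1/2}-\Omega_n(\est)^{1/2}}=o_p(s_n)$.
\end{prop}

\begin{theo}\label{t41}
Suppose that A\ref{a31} and \eqref{L} hold, and that $\Omega_n(a)\ge cs_n^2I$ for all $a$ in a fixed neighborhood of $\theta$. Then
$$\widehat\Omega_n^{-1/2}\Psi(\est)\xrightarrow[n\to\infty]{d}N(0,I).$$
If moreover $\Psi(\theta+t)=Vt+O(\norm t^2)$ and $\widehat V_n-V=o_p(s_n/\sigma_n)$, then
$$\widehat\Omega_n^{-1/2}\widehat V_n(\est-\theta)\xrightarrow[n\to\infty]{d}N(0,I).$$
\end{theo}

\begin{proof}
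Theorem~\ref{t31} and Proposition~\ref{p41} give $\Psi(\est)=\widehat\Omega_n^{1/2}Z_n+o_p(s_n)$ and $\norm{\widehat\Omega_n^{-1/2}}=O_p(1/s_n)$, hence the first claim. By \eqref{e21}, $\norm{\Omega_n(a)}\le C\sigma_n^2$, so $s_n=O(\sigma_n)$ and $\est-\theta=O_p(\sigma_n)$. Under the additional assumptions,
$$\widehat V_n(\est-\theta)-\Psi(\est)=o_p(s_n)+O_p(\sigma_n^2)=o_p(s_n).\qedhere$$
\end{proof}

The lower bound on $\Omega_n(a)$ holds with $s_n=\nu_n$ when $B$ is invertible and each cluster is conditionally i.i.d., because then $\Omega_n(a)\ge\nu_n^2\Cov\psi(X,a)$.

\begin{rmk}\label{r41}
An estimator of $V$ is obtained as follows when $F$ is bounded and $\Psi$ is of class $C^{q+1}$, $q\ge1$. Let $k$ be a smooth function on the unit ball, with compact support, integral one and vanishing moments of orders $1,\dots,q-1$. Put $b=\sigma_n^{2/(2q+1)}$ and
$$\widehat V_n=-\frac1b\int T_n^w(\est+bu)\,\nabla k(u)^T\,du .$$
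With $\Psi$ in place of $T_n^w$, an integration by parts gives $V+O_p(b^q+\sigma_n)$. On $\{\norm{\est-\theta}\le b\}$, the error of this replacement is at most
$$Cb^{-1-d}\int_{\norm{a-\theta}\le2b}\norm{T_n^w(a)-T_n^w(\theta)-\Psi(a)}\,da,$$
which has mean $O(\sigma_nb^{-1/2})$ by \eqref{e21}. Hence $\widehat V_n-V=O_p(\sigma_n^{2q/(2q+1)})$.
\end{rmk}

\section{Critical cluster sizes}

\subsection{Computation of the modulus}
We take $d\ge2$. For the location estimators below, $P$ has a positive bounded $C^2$ density whose derivatives of orders one and two are integrable, as for the Gaussian and Student distributions. We associate a function $\Phi_n$ with each estimator.
\begin{enumerate}[(E1)]
\item The Huber estimator, whose score is the projection of $a-x$ on a fixed ball centered at $0$, and the spatial median for $d\ge3$: $\Phi_n(h)=0$.
\item The spatial median for $d=2$: $\Phi_n(h)=\sigma_nh\sqrt{\log(1/h)}$.
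\item The coordinatewise median: $\Phi_n(h)=\sigma_n\sqrt h$.
\item Regression quantiles: $\Phi_n(h)=\sigma_n\sqrt h$. Here the regressor $z$ is bounded, $\E zz^T$ is invertible, and $z^T\theta$ is the conditional quantile of the response. Uniformly in $z$, the conditional density is bounded, Lipschitz, and bounded away from zero near $z^T\theta$.
\item The loss $\frac12\norm{x-a}^2+|a_1|^{2+\lambda}/(2+\lambda)$ with $0<\lambda<1$, where $X$ is bounded and centered with invertible covariance: $\Phi_n(h)=h^{1+\lambda}$.
\end{enumerate}
The last example has a H\"older continuous Hessian. It shows that \eqref{R} is also a restriction for the smooth losses of \citet{EBG14}.

\begin{theo}\label{t51}
Let $\nu_n\le s_n\le S_n\le\sigma_n$. In each of the cases (E1)--(E5), \eqref{e36} holds for every admissible dependence structure if and only if
$$\max_iW_i=o(s_n)\qquad\text{and}\qquad\Phi_n(S_n)=o(s_n).$$
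\end{theo}

\begin{proof}
In every case the loss is convex, $F$ is bounded, and $B$ and $V$ are positive definite. In (E1)--(E3), $\Psi$ is the convolution of a bounded function with the density, so it is $C^2$. In (E4), $\dot\Psi$ is Lipschitz. Thus $\pi_t\Psi(\theta+t)=O(\norm t^2)$ in (E1)--(E4). We shall check A\ref{a31}(b) and show that, for small $t$ and $u$ and some fixed unit vector $t_0$,
\begin{equation}\label{e51}
\Delta_n(t)\le C\Phi_n(\norm t)+C(\sigma_n+\norm t)\norm t,\qquad \Delta_n(ut_0)\ge c\,\Phi_n(|u|).
\end{equation}
If $\max_iW_i=o(s_n)$, then $(\sigma_n+S_n)S_n=o(s_n)$, so \eqref{e51} makes \eqref{R} equivalent to $\Phi_n(S_n)=o(s_n)$. Theorem~\ref{t32} then gives the result.

The Huber score is Lipschitz, which settles this case. The score of the spatial median oscillates by at most $2\min(1,h/\norm{x-a})$ on the ball of radius $h$ around $a$. As the density is bounded, this gives A\ref{a31}(b) and the upper bounds in (E1) and (E2). For the lower bound in (E2), let $\mathbf n$ be a unit vector orthogonal to $x-\theta$. For $2\norm t\le\norm{x-\theta}\le1$,
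$$
D_t(x)=\frac{(\mathbf n^Tt)\,\mathbf n}{\norm{x-\theta}}+O\Big(\frac{\norm t^2}{\norm{x-\theta}^2}\Big).
$$
For any unit vector $v$, the angular mean of $(\mathbf n^Tt)^2(\mathbf n^Tv)^2$ is at least $\norm t^2/8$. Integration over the annulus gives $\E(v^TD_t(X))^2\ge c\norm t^2\log(1/\norm t)$ for small $t$.

In (E3) and (E4), the score is constant on a given ball of radius $h$ except with probability $O(h)$. This gives A\ref{a31}(b) and the upper bound. In (E3), $V$ is diagonal; take $t_0$ proportional to $(1,\dots,1)^T$. With probability at least $c|u|$, the first coordinate of the score is the only one to change between $\theta$ and $\theta+ut_0$, and this change is not parallel to $Vt_0$. In (E4), choose $t_0$ with $\p(z^Tt_0=0,\,z\ne0)=0$. Then
$$\E\norm{\pi_{t_0}D_{ut_0}(X)}^2\ge c|u|\,\E\big[\norm{\pi_{t_0}z}^2|z^Tt_0|\big],$$
and the last expectation is positive because $z$ is not confined to a line.

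In (E5), $\theta=0$, $V=I$ and $D_t=\Psi(t)=t+(\operatorname{sign}(t_1)|t_1|^{1+\lambda},0,\dots,0)^T$. So \eqref{e51} holds with $t_0$ proportional to $(1,\dots,1)^T$.
\end{proof}

\subsection{The unweighted case}
Take $w_{ij}\equiv1$, $s_n=N_n^{-1/2}$ and $S_n=\sigma_n$. Admissibility then only means that the smallest eigenvalue of $N_n\Omega_n$ stays away from zero, which is the nondegeneracy condition of \citet{HL19}. With $\bar m=\sum_im_i^2/N_n$ we have $\sigma_n^2=\bar m/N_n$, and Theorem~\ref{t51} gives Table~\ref{tab1}. For equal clusters, $\bar m$ is the common size.

\begin{table}[ht]
\centering
\caption{Asymptotic normality holds under every nondegenerate dependence if and only if $\max_im_i=o(N_n^{1/2})$ and the condition below is satisfied}
\label{tab1}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|}
\hline
Estimator & Condition\\ \hline\hline
Huber estimator; spatial median, $d\ge3$ & none\\ \hline
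Spatial median, $d=2$ & $\bar m=o\big((N_n/\log N_n)^{1/2}\big)$\\ \hline
Coordinatewise median; regression quantiles & $\bar m=o(N_n^{1/3})$\\ \hline
Loss (E5) & $\bar m=o(N_n^{\lambda/(1+\lambda)})$\\ \hline
\end{tabular}
\end{table}

Consider for instance the coordinatewise median, with clusters of size about $N_n^{3/8}$. The score $T_n^w(\theta)$ is asymptotically normal under every nondegenerate dependence, by Lindeberg's theorem. Yet \eqref{e36} fails for the conditionally i.i.d.\ clusters built in the proof of Theorem~\ref{t32}. For these same clusters the studentized estimator is asymptotically normal. Indeed, the matrix $\widehat V_n$ of Remark~\ref{r41} meets the requirement of Theorem~\ref{t41} as soon as $\bar m=o(N_n^{2q/(4q+1)})$. This exponent equals $2/5$ for $q=1$ and tends to $1/2$ as $q$ grows.

\appendix
\section{Proof of the auxiliary results}

\subsection{Two preliminary lemmas}
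The first lemma is a covering argument in the manner of \citet{Hu67}. For a random field $\zeta_i:\R^d\to\R^d$, we write $\omega_i(y,h)=\sup_{\norm{y'-y}\le h}\norm{\zeta_i(y')-\zeta_i(y)}$.

\begin{lem}\label{la1}
Let $U=\sum_i\zeta_i$ be a finite sum of independent centered fields. Suppose that $\sum_i\E\omega_i(y,h)\le K'h$ and $\sum_i\E\omega_i(y,h)^2\le K'\tau h$ for all $y$ and $h>0$. Then, for all $y$ and all $r,\ve>0$,
$$
\p\big(\exists y':\ \norm{U(y')-U(y)}>\ve(r+\norm{y'-y})\big)\le C(\ve,K',d)\,\tau/r .
$$
\end{lem}

\begin{proof}
Let $h=2^kr$, $k\ge0$. Cover the ball of radius $h$ around $y$ by $C(\ve,K',d)$ balls of radius $h'=\ve h/(8K')$, with centers $y_l$ in it. On the $l$th ball,
$$\norm{U(y')-U(y)}\le\norm{U(y_l)-U(y)}+\sum_i\omega_i(y_l,h').$$
The first term has second moment at most $K'\tau h$. The second has mean at most $\ve h/8$ and variance at most $K'\tau h'$. By Chebyshev's inequality, the supremum of the left side over $\norm{y'-y}\le h$ exceeds $\ve h/2$ with probability at most $C(\ve,K',d)\tau/h$. It remains to sum over $k$.
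\end{proof}

The second lemma is a local limit theorem without any condition on the covariance. The treatment of high frequencies follows an idea of \citet{Ha77}.

\begin{lem}\label{la2}
Let $U=\sum_i\zeta_i$ be a finite sum of independent centered vectors with $\norm{\zeta_i}\le4\tau$. Put $\Gamma=\Cov U$ and $R=\Gamma+r^2I$. As $\tau/r\to0$, uniformly over such sums,
$$\sup_x\big|\E\phi_{r^2I}(x+U)-\phi_R(x)\big|=o(\det R^{-1/2}).$$
\end{lem}

\begin{proof}
Let $\varphi$ be the characteristic function of $U$. By Fourier inversion it suffices to bound
$$\int e^{-r^2\norm u^2/2}\big|\varphi(u)-e^{-u^T\Gamma u/2}\big|\,du .$$
With independent copies $\zeta_i'$, put $q(u)=\sum_i\E[1-\cos u^T(\zeta_i-\zeta_i')]$. Then $|\varphi|\le e^{-q/2}$ and $q(u-u')\le2q(u)+2q(u')$. Moreover $q(u)\ge u^T\Gamma u/2$ for $\norm u\le1/(8\tau)$.

In this last range, comparing the factors one by one gives $|\varphi(u)-e^{-u^T\Gamma u/2}|\le C\tau\norm u\,u^T\Gamma u$. In the variable $v=R^{1/2}u$, the integrand is thus at most $\min(C(\tau/r)\norm v^3,2e^{-\norm v^2/4})$. This range contributes $o(\det R^{-1/2})$. So does the Gaussian term outside it, where $\norm v>r/(8\tau)$.

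Consider finally any closed ball of radius $1/r$, and let $u_0$ minimize $q$ on it. For $r\ge16\tau$ and $u$ in this ball,
$$q(u)\ge\tfrac14q(u-u_0)\ge\tfrac18(u-u_0)^T\Gamma(u-u_0)\ge\tfrac18(u-u_0)^TR(u-u_0)-\tfrac12 .$$
The integral of $|\varphi|$ over the ball is therefore at most $C\det R^{-1/2}$. Cover $\{\norm u>1/(8\tau)\}$ by a lattice of such balls. The suprema of $e^{-r^2\norm u^2/2}$ over these balls have a sum which tends to zero, and the proof is complete.
\end{proof}

\subsection{Proof of Lemma~\ref{l31}}
\emph{Truncation.} Let $F_i=\sum_jp_{ij}F(X_{ij})$. Jensen's inequality and \eqref{e32} give
$$
\sum_i\E\big[F_i^2\ind\{F_i>2\tau\}\big]\le4\sum_i\E(F_i-\tau)_+^2\le4\sum_i\E(W_iF(X)-\tau)_+^2=o(\tau^2).
$$
Let $\zeta_i(y)$ be $\xi_i(a(y))\ind\{F_i\le2\tau\}$ minus its expectation, and let $U=\sum_i\zeta_i$. Then $\norm{\zeta_i}\le4\tau$, and by A\ref{a31}(b) every subfamily satisfies the hypotheses of Lemma~\ref{la1} with a fixed $K'$. Put
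$$\Gamma_i(y)=\Cov\zeta_i(y),\qquad\Gamma=\sum_i\Gamma_i,\qquad R_0=\Gamma+r^2I .$$
By \eqref{e22}, uniformly in $y$,
\begin{equation}\label{ea1}
\norm{\Gamma(y)^{1/2}-\Omega_n(a(y))^{1/2}}+\norm{R_0(y)^{1/2}-R(y)^{1/2}}=o(\tau).
\end{equation}
Let $E_n$ be the event that all $F_i$ are at most $2\tau$, that $\est=a(Y_n)$ with $Y_n$ interior to $\mathcal B$, and that $\dist(0,\mathcal T_n(\est))\le\tau$. Then $\p(E_n)\to1$. On $E_n$, uniformly for $y\in\mathcal B$,
\begin{equation}\label{ea2}
\sum_i\norm{\xi_i(a(y))-W_iy-\zeta_i(y)}\le\sum_i\E\big[F_i\ind\{F_i>2\tau\}\big]=o(\tau).
\end{equation}

\emph{Good points.} Fix $y$. The matrices $L_i=R_0^{-1/2}\Gamma_iR_0^{-1/2}$ have traces at most $16\tau^2/r^2$, and these traces sum to at most $d$. With independent symmetric signs, $\E\norm{\sum_i\pm L_i}^2\le16d\tau^2/r^2$. For large $n$ there is thus a choice of signs with $\norm{\sum_i\pm L_i}\le1/2$; we take the first one in a fixed list. It splits the clusters into two nonrandom groups $I_1,I_2$, depending on $y$, such that
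\begin{equation}\label{ea3}
\sum_{i\in I_k}\Gamma_i(y)+r^2I\ge\tfrac14R_0(y),\qquad k=1,2 .
\end{equation}
We call $y$ \emph{good} if, for $k=1,2$,
\begin{gather}
\Big\Vert\sum_{i\in I_k}\big(\zeta_i(y')-\zeta_i(y)\big)\Big\Vert\le\ve(r+\norm{y'-y})\quad\text{for all }y',\label{ea4}\\
\sum_{i\in I_k}\omega_i(y,r/\ve)^2\le r^2,\qquad
\Big\Vert R_0(y)^{-1/2}\sum_{i\in I_k}\big(\zeta_i\zeta_i^T-\Gamma_i\big)(y)\Big\Vert\le r.\label{ea5}
\end{gather}
The two conditions \eqref{ea5} serve only for Proposition~\ref{p41}. By Markov's inequality, they fail with probabilities at most $C\tau/(\ve r)$ and $16d\tau^2/r^2$. In view of Lemma~\ref{la1}, we can let $\ve=\ve_n\to0$ so slowly that $\tau=o(\ve r)$ and that the probability that $y$ is not good tends to zero uniformly in $y$.

Define the random function
$$\mathfrak m(y)=\phi_{r^2I}\big(y+U(y)\big)\,\ind\{y\text{ is good}\}.$$
Whether \eqref{ea4} or \eqref{ea5} fails for one group depends on this group alone. Conditionally on this group, Lemma~\ref{la2} applied to the other group and \eqref{ea3} bound the expectation of $\phi_{r^2I}(y+U(y))$ by $C\det R_0(y)^{-1/2}$. So the indicator changes $\E\mathfrak m(y)$ by $o(\det R_0(y)^{-1/2})$. We apply Lemma~\ref{la2} once more, to the whole sum. Since $R^{-1/2}R_0R^{-1/2}\to I$ uniformly by \eqref{ea1}, we obtain $\delta_n\to0$ such that
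\begin{equation}\label{ea6}
\E\mathfrak m(y)\ge\phi_{R(y)}(y)-\delta_n\det R(y)^{-1/2}\quad\text{for all }y .
\end{equation}

\emph{Two pathwise bounds.} If there are good points, choose one, $y_0$, at which $\norm{y+U(y)}$ is within $r$ of its infimum over the good points. For good $y$ and $\ve\le1/4$, \eqref{ea4} gives $\norm{y-y_0}\le4\norm{y+U(y)}+3r$. Hence we always have
\begin{equation}\label{ea7}
\int\mathfrak m(y)\,dy\le C .
\end{equation}
Suppose next that $E_n$ occurs and that $y$ is good. By \eqref{ea2} and \eqref{ea4}, $\mathcal T_n(\est)$ lies in the ball with center $Y_n+U(y)$ and radius $2\ve(r+\norm{y-Y_n})+\tau$. For large $n$ it follows that $\norm{Y_n+U(y)}\le3\ve(r+\norm{y-Y_n})$, and so
$$\norm{y+U(y)}\ge(1-3\ve)\norm{y-Y_n}-3\ve r .$$
Therefore
\begin{equation}\label{ea8}
\mathfrak m(y)\le k_n(y-Y_n)\quad\text{on }E_n,
\end{equation}
where
$$k_n(x)=(2\pi r^2)^{-d/2}\exp\Big(-\tfrac12\big((1-3\ve)\norm x/r-3\ve\big)_+^2\Big).$$
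We have $k_n\ge\phi_{r^2I}$ and $\int k_n\to1$. As $f_n(y)=\E\phi_{r^2I}(y-Y_n)$, the lemma follows from \eqref{ea6}--\eqref{ea8} with
$$e_n(y)=\E(k_n-\phi_{r^2I})(y-Y_n)+\E\big[\mathfrak m(y)\ind_{E_n^c}\big].$$

\subsection{Proof of Lemma~\ref{l32}}
Suppose that the conclusion fails. After relabeling the clusters, $W_1/s_n$ tends to some $w\in(0,\infty]$ along a subsequence. We take all the observations outside the first cluster independent. If $w<\infty$, we take those of the first cluster identical. If $w=\infty$, they are identical with probability $(s_n/W_1)^2\to0$, and independent otherwise. In both cases the clusters are exchangeable and $\Omega_n=\kappa_n^2B$, with $\kappa_n$ of exact order $s_n$. So the structure is admissible.

Apart from an event of vanishing probability, the sample consists of independent blocks whose squared weights have sum $O(s_n^2)$. As $F$ is bounded, Lemma~\ref{la1} applies to their centered contributions to $T_n^w(a(y))$, with $\tau=s_n^2$ and $r=s_n$. For each $\ve>0$, with probability tending to one,
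$$\norm{T_n^w(a(y))-T_n^w(\theta)-y}\le\ve(s_n+\norm y)\quad\text{for all }y\in\mathcal B .$$
Since $T_n^w(\theta)=O_p(s_n)$, A\ref{a31} yields $V(\est-\theta)=-T_n^w(\theta)+o_p(s_n)$. By \eqref{e36}, $\Omega_n^{-1/2}T_n^w(\theta)$ must then tend in law to $N(0,I)$.

If $w<\infty$, a further subsequence expresses a normal variable as the sum of two independent variables, one of which is bounded and not constant. This is impossible, since by the theorem of \citet{Cr36} both terms of such a sum are normal. If $w=\infty$, then $\kappa_n^2=\nu_n^2+(1+o(1))s_n^2$. With probability tending to one, $\Omega_n^{-1/2}T_n^w(\theta)$ coincides with its value for an independent sample. The latter is centered, with covariance $(\nu_n/\kappa_n)^2I\le(\frac12+o(1))I$. Fatou's lemma excludes the limit $N(0,I)$.

\subsection{Proof of Proposition~\ref{p41}}
We keep the notation of the proof of Lemma~\ref{l31}. By \eqref{e35}, \eqref{ea6} and \eqref{ea7},
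$$\liminf_{n\to\infty}\E\Big[\ind_{E_n}\int\mathfrak m(y)\,dy\Big]\ge1 .$$
By \eqref{ea8}, the integral is at most $1+o(1)$ on $E_n$, and it is $o(1)$ if in addition no good point lies within $r/\ve$ of $Y_n$. So, with probability tending to one, $E_n$ occurs and there is a good point $y$ with $\norm{y-Y_n}\le r/\ve$. We work on this event.

Put $\widehat\Gamma=\sum_i\zeta_i\zeta_i^T$, $A_0=R_0(y)^{1/2}$ and $A_1=(\widehat\Gamma(y)+r^2I)^{1/2}$. If $u_0$ and $u_1$ are eigenvectors of $A_0$ and $A_1$, with eigenvalues $\lambda_0$ and $\lambda_1$, then
$$u_0^T(A_1-A_0)u_1=\frac{u_0^T(A_1^2-A_0^2)u_1}{\lambda_0+\lambda_1}.$$
Summing the squares over two orthonormal eigenbases and using \eqref{ea5}, we get
$$\norm{A_1-A_0}\le\norm{A_0^{-1}(\widehat\Gamma(y)-\Gamma(y))}\le2r .$$
Hence $\norm{\widehat\Gamma(y)^{1/2}-\Gamma(y)^{1/2}}\le Cr$. Next, \eqref{e22} for the counting measure and \eqref{ea5} give $\norm{\widehat\Gamma(Y_n)^{1/2}-\widehat\Gamma(y)^{1/2}}\le2r$. By \eqref{e34}, \eqref{ea1} and $\tau=o(\ve r)$, we also have $\norm{\Gamma(y)^{1/2}-\Omega_n(\est)^{1/2}}=o(r)$. Finally, \eqref{e22} and \eqref{ea2} give
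$$\norm{\widehat\Omega_n^{1/2}-\widehat\Gamma(Y_n)^{1/2}}\le\sqrt2\,\sigma_n\norm{Y_n}+o(\tau).$$
The right side is $o_p(s_n)$, because $Y_n=O_p(\sigma_n)+o_p(s_n)$ by Theorem~\ref{t31} and $\sigma_n^2=o(s_n)$. The four bounds together prove the proposition.

\end{document}
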